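# A SHORT PROOF THAT FINITE AUTOMATA CANNOT SEARCH 3-DIMENSIONAL MAZES

Claude

*Autonomous unpublished manuscript*

## Introduction

This paper gives a short, self-contained proof of the theorem of Blum and Sakoda [2; 11, §2.2] that no finite team of cooperating finite automata can search every finite 3-dimensional maze.

The situation in the plane is different. Budach [3] showed that one automaton cannot search every plane maze, but Blum and Kozen [1] showed that two automata can.

For 3 dimensions, Blum and Sakoda build a trap for one machine and then use traps for small teams as the building blocks of traps for larger ones. Sakoda's dissertation [11] writes out only the first of these stages. It embeds a torus in space, compares computations on the torus with those on an infinite periodic graph, and analyzes the "ribbons" that an automaton can sweep out. Hemmerling [7, 8] gave further constructions, including the sharper result that traps can lie in two planes; see also the survey [9].

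For graphs that need not lie in a lattice, an induction of this kind was carried out by Rollik [10] and, with good size bounds, by Disser, Hackfeld and Klimm [5]. The barriers of [5] must meet two requirements: k machines cannot cross, and k+1 machines cannot leave by different ends.

We keep Blum and Sakoda's plan, their use of a torus, and their observation that an automaton cannot measure long corridors. The savings come at two points.

1. Our trap for one automaton consists of parallel rails joined by bridges. A finite group acts on its computations, and counting shows that some two rails are inaccessible from each other. This replaces the infinite graph, the projection theorem, the three ribbon theorems and the ribbon analysis of [11].
2. The induction carries one property, that machines stay near their starting points. It uses the one-automaton result as a black box, so no further geometry is needed. We never analyze how several machines enter or leave a trap.

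Other ingredients also have precedents. The corridor tables are Shepherdson's [13], and the rails and bridges are the usual two-layer wiring of a circuit. Cook and Rackoff [4] used groups of small exponent to limit the travel of automata. Salo and Törmä [12] and Gusev, Ivanov-Pogodaev and Kanel-Belov [6] confine teams on Cayley graphs of infinite torsion groups. They use the same alternative as we do: a team either stays together or falls into independent parts. I have not been able to consult the full texts of [2, 7, 8, 9], so the comparisons above are with [5] and [11].

## 1. Statement of the Result

**Theorem.** For any n cooperating finite state machines there is a finite connected 3-dimensional maze that they cannot search. Whatever their initial states and positions, some vertex is never visited by any of them. In particular, this holds when all of them start at one vertex.

The terms are as follows. An *arc* is a pair {v, v+eᵢ}, where v ∈ Z³ and e₁, e₂, e₃ are the unit vectors pointing east, north and up. A *maze* is a finite, nonempty, connected set of arcs; in [11] it is called a checkerboard graph. Unless we say otherwise, *distance* is the length of a shortest path in the maze.

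The machines are deterministic and act simultaneously. At each step a machine sees the directions of the arcs at its vertex, and the names and states of the machines there. It then changes state, and either follows an arc or stays where it is.

A *team* is a finite set of such machines. A *subteam* is a subset, run with the other machines absent. An *automaton* is a team of one. A *configuration* assigns a vertex and a state to each member of a team. **A computation may begin in any configuration.**

Section 2 separates two parts of a maze against one automaton. Section 3 uses this to confine one automaton to a bounded region, and Section 4 does the same for a team.

## 2. Rails and Bridges

Fix an automaton A with s states.

**Definition.** A *corridor* of length m ≥ 1 in direction u ∈ {±e₁, ±e₂, ±e₃} is a path v, v+u, …, v+mu whose interior vertices lie on no other arcs. Start A at v+u in state q. The *table* τₘ records, for every u and q, which end of the corridor A reaches first and in which state, or that it reaches neither. (When m = 1, it is already at the far end.)

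**Corridor Lemma.** There is an L ≥ 1 such that all positive multiples of L have the same table.

**Proof.** A corridor of length m+1 is a corridor of length m followed by one arc. At their common vertex A obeys its transition function, and τₘ gives the outcome of each excursion into the shorter corridor. Thus τₘ₊₁ is determined by τₘ, by a rule that does not depend on m. There are finitely many possible tables, so the sequence τ₁, τ₂, … is eventually periodic. Take L to be a sufficiently large multiple of the period. Q.E.D.

Let N = 160s²+1 and Γ = (Z/NZ)². Choose a bijection ν: Γ → {1, …, N²}, and put γ₀ = (0,0), γ₁ = (1,0), γ₂ = (0,1).

**Definition.** The *core* C consists of the following paths, for every g ∈ Γ.

(i) There are two *rails*, a(g) and b(g). Each runs east in the plane z = 0, from x = 0 to x = (3N²+1)L. Rail a(g) has y = ν(g)L, and rail b(g) has y = (N²+ν(g))L.

(ii) For each *type* i = 0, 1, 2 there is a *bridge* (i,g), lying in the plane x = (iN²+ν(g))L. It rises one step from a(g), runs north at height 1, and descends one step to b(g+γᵢ).

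```
 b(g+γ1)  ----------------o-----------------
                          |
 b(g+γ2)  ----------------|---------o-------
                          |         |
 b(g)     ------o---------|---------|-------
                |         |         |
 a(g)     ------o---------o---------o-------
              type 0    type 1    type 2
```

*Figure 1. The three bridges leaving a(g), seen from above.*

Different bridges lie in different parallel planes, and a bridge touches the rails only at its two feet. Every rail meets exactly three bridges, whose types from west to east are 0, 1, 2. The core is connected, because γ₀ = 0 and γ₁, γ₂ generate Γ.

**Separation Lemma.** There is a g ≠ 0 such that no computation of A in C visits both a(0) and a(g).

**Proof.** Call the ends of the rails, the feet of the bridges and the upper corners of the bridges *nodes*. Each rail has five nodes and each bridge has two more, so there are 16N² in all.

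For h ∈ Γ, the *shift* by h sends the nodes of a(g), b(g) and (i,g) to the corresponding nodes of a(g+h), b(g+h) and (i,g+h). It preserves the directions available at each node. If a corridor joins two consecutive nodes, then a corridor in the same direction joins their images. These two corridors either both have length 1 or both have lengths divisible by L, so they have the same table.

Let p be a pair consisting of a node and a state, and write p+h for the pair with its node shifted by h. Let F(p) be the next such pair in the computation starting from p, or p itself if A is never again at a node. By the preceding paragraph,

$$F(p+h)=F(p)+h.$$

Up to shifts there are only 16s pairs. Hence for every p there are 0 ≤ j < k ≤ 16s and h ∈ Γ with Fᵏ(p) = Fʲ(p)+h. Repeating this N times gives

$$F^{\,j+N(k-j)}(p)=F^{j}(p)+Nh=F^{j}(p).$$

So the computation from p visits at most j+N(k−j) ≤ 16sN nodes.

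Let S be the set of all g such that some computation leads from a node of a(0) to a node of a(g). Note that 0 ∈ S. There are 5s starting pairs, so

$$|S|\le 80s^2N<N^2/2 .$$

Choose g with neither g nor −g in S. No computation leads from a node of a(0) to a node of a(g). None leads the other way, since shifting by −g would then give −g ∈ S. A rail can be entered or left only at a node, so the lemma follows. Q.E.D.

## 3. Confining One Automaton

We will put a core in the middle of every arc of a magnified maze.

**Definition.** A *substitution* Φ consists of an integer *scale* λ ≥ 1 and three mazes W₁, W₂, W₃, where Wᵢ contains the vertices 0 and λeᵢ. The *tile* of the arc {v, v+eᵢ} is the translate λv+Wᵢ, and its *terminals* are λv and λ(v+eᵢ). Tiles of different arcs are required to share no vertex except a common terminal. For a maze G, the maze Φ(G) is the union of the tiles of its arcs.

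The identity is a substitution. So is the composite ΦΨ: G ↦ Φ(Ψ(G)) of two substitutions. Indeed, two different tiles X, Y of Ψ share no arc. Hence Φ(X) and Φ(Y) can meet only at a point λv with v common to X and Y, and such a v is a terminal of both.

**Definition.** Φ *confines* a team if there is a *radius* R such that, in every computation of the team in every maze Φ(G), each member stays within distance R of its starting point.

Observe that if Φ confines a team, then so does every composite ΦΨ.

**Confinement Lemma.** Every automaton A is confined by some substitution.

**Proof.** Take C and g from the Separation Lemma. Let w be the west end of a(0), and w′ the east end of a(g). Attach to w a path running west. Attach to w′ a path that goes one step east, then north or south to the line containing a(0), and then east. For any large even λ, translate this figure so that w = (λ/2)e₁, and end the two paths at 0 and λe₁. This is W₁. Obtain W₂ and W₃ by the same construction with the roles of the axes permuted, using one λ for all three.

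Each tile coincides with the straight segment between its terminals, except within a Euclidean ball about the midpoint of that segment. The radius ρ of this ball does not depend on λ. The midpoint is at Euclidean distance at least λ/2 from every other such segment. So for λ > 4ρ different tiles meet only at common terminals, and we have a substitution Φ.

Suppose a computation in Φ(G) visits two different terminals. Then at some stage it passes, within a single tile, from one terminal to the other. By symmetry take this tile to be W₁. The passage includes a stretch from w to w′, or from w′ to w, that visits neither point in between. Delete the first and last configurations of this stretch. What remains is a computation in C, since attaching the paths altered C only at w and w′. It visits both a(0) and a(g), contrary to the Separation Lemma.

Thus a computation visits at most one terminal. It therefore stays in one tile, or in the tiles at one terminal. Twice the largest diameter of a tile serves as R. Q.E.D.

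## 4. Confining a Team

**Team Lemma.** If Φ confines every nonempty proper subteam of a nonempty team T, then ΦΨ confines T for some substitution Ψ.

**Proof.** Let R be a radius that serves for all these subteams (R = 0 if there are none). Let λ be the scale of Φ, let d be the largest diameter of its tiles, and put r = 2R|T|+d.

Consider T in a maze Φ(H), where H is arbitrary. Call a vertex v of H an *anchor* of a configuration if every member of T is within distance r of λv.

*Claim 1. From a configuration with no anchor, every member stays forever within distance R of its current position.*

Link two members if their distance is at most 2R. If these links connected T, all members would be within 2R|T| of one member. That member is within d of a terminal, so there would be an anchor. Hence T divides into two nonempty subteams at distance greater than 2R from each other.

Run the two subteams separately. Every member stays within R of its position, so the subteams never occupy a common vertex. By induction on time, these two computations together are the computation of T. This proves Claim 1.

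*Claim 2. There is an automaton A, independent of H, with the following property. Started in a suitable state at an anchor of the initial configuration, A walks in H and visits an anchor of each successive configuration of T, until a configuration without an anchor occurs.*

Standing at an anchor v, the automaton remembers the states of the members and their positions relative to λv. It tries every sequence of at most 2r+1 directions, follows it as far as H allows, and retraces its steps. It thereby learns, relative to v, the set B of arcs that lie on walks of length at most 2r+1 from v. All this takes a bounded amount of memory.

A walk in Φ(H) changes tiles only at common terminals. Hence Φ(B) contains every walk of length at most 2r+1 from λv. In particular it contains all arcs at the members' positions, so A can compute the next configuration.

The new positions are within r+1 of λv, so Φ(B) also contains every path of length at most r from any of them. Thus A can determine the anchors of the new configuration, and these are vertices of B. It walks to one of them and updates its memory, or stops if there is none. This proves Claim 2.

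By the Confinement Lemma, some Ψ confines A, say with radius R′. Take H = Ψ(G) for any maze G, and consider any computation of T in Φ(H). If the initial configuration has no anchor, Claim 1 applies at once.

Otherwise let v₀ be an anchor of it. Until a configuration without an anchor occurs, Claim 2 supplies anchors within distance R′ of v₀ in H. During this time every member is within dR′+r of λv₀. The first configuration without an anchor, if there is one, comes one step later, and then Claim 1 applies.

So all members remain forever within dR′+r+1+R of λv₀. Twice this number is a radius for T, and it does not depend on G or on the computation. Q.E.D.

**Proof of the Theorem.** List the nonempty subteams of the n given machines in order of size. Start with the identity substitution, and apply the Team Lemma to each subteam in turn. A team once confined remains confined, so the hypothesis of the lemma holds each time. We end with a substitution Φ that confines the whole team with some radius R.

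In any maze Φ(G), the machines therefore visit at most n(2R+1)³ vertices altogether. Let G be a path with more vertices than this. Then Φ(G) is finite and connected, and it contains λv for every vertex v of G. In every computation, some vertex of Φ(G) goes unvisited. Q.E.D.

**Remark.** The theorem also holds when the obstructions are solid cells, so that any two adjacent free cells are joined. Start the last proof with the substitution that replaces each arc by a straight path of length 2, in place of the identity. The final maze is then an image of this doubling. Each of its vertices has at most one odd coordinate, and a vertex with one odd coordinate is joined to both of its all-even neighbors. So the maze contains every arc between two of its vertices.
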